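\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Os}{\mathcal{O}^*}
\newcommand{\tv}[1]{\left\|#1\right\|_{\mathrm{TV}}}

\title{Exact Splitting for MCMC:\\ Sampling Convex Generalized Linear Models\\ without a Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The split Gibbs sampler reduces posterior simulation to independent local updates and one Gaussian update. It is biased, and its complexity bounds grow polynomially with the condition number and the inverse precision. We remove both the bias and the conditioning assumption for potentials that are sums of convex functions of linear forms. Each factor receives a Poisson number of auxiliary variables with random penalty parameters. By the heat equation, this makes the conditional distribution of the parameter Gaussian up to an explicit, negligible remainder. For arbitrary convex losses and an arbitrary design in dimension $d$, the resulting sampler needs $d$ weighted least squares solves from a warm start and $d^{3/2}$ from a cold start, up to logarithmic factors. The number of observations, the Lipschitz constants, the scale of the prior and the precision enter only through these logarithms. No smoothness and no preliminary rounding are required. If the losses are smooth, with condition number $\kappa<d$, the same algorithm needs only $\kappa$ solves from a warm start, up to the same factors.
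\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider Bayesian inference for regression models with $b$ observations and $d$ parameters, in which each observation contributes a convex function of one linear form to the negative log-posterior. Logistic, probit, Poisson and quantile regression have this structure. So do support vector machines, the generalized lasso and linearly constrained Gaussian models. These posteriors can be non-smooth, and they can be arbitrarily ill-conditioned when the data are nearly separable or the prior is diffuse. The cost of finding their mode by an interior point method depends only logarithmically on such difficulties. We ask how many least squares solves are needed to \emph{sample} with the same robustness.

Existing guarantees fall into three groups. The first covers gradient, proximal and coordinate samplers \citep{LST21,ALZ24,CZ25,CCLZ26,LC26} and the classical data augmentation schemes \citep{AC93,PSW13,LZ24}. For well-conditioned smooth targets, the number of gradient queries is now subpolynomial in $d$ \citep{OAI26,Guo26}, but the bounds in this group require control of a condition number. The second group applies to every log-concave density. It needs about $d^2$ evaluations from a warm start, once a more expensive rounding step has made the target isotropic \citep{LV06,KV25}. The third group uses barriers and is mainly concerned with polytopes \citep{LV18,GKV24,CK26,Gu26}. It handles losses by adding one epigraph variable per factor \citep{KV24}, which raises the dimension to $b+d$.

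A different approach is variable splitting, introduced for sampling by \citet{VDC19} and \citet{Ren21}. The split Gibbs sampler (SGS) attaches to each factor a noisy copy of its argument, with noise variance $\rho^2$. \citet{VPD22} proved that it converges at a dimension-free rate, without any smoothness assumption, to an approximation of the posterior. Controlling the bias forces $\rho$ to be small. For smooth, strongly convex potentials with condition number $\kappa$, their bound for precision $\epsilon$ is of order $\kappa d^2/\epsilon$. They observed that a factor causes no bias if it is itself a Gaussian convolution, used the heat equation to bound the bias, and asked whether letting $\rho$ vary could help. These three points are the origin of the present work.

\medskip
\noindent\textit{Contributions.}
\begin{itemize}
\item We give an exact splitting of an arbitrary convex scalar potential, in which the number of copies and their variances are random (Proposition~\ref{prop:heat}). It leads to a sampler that is reversible with respect to the true posterior.
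\item We prove that this sampler needs $\Os(\min\{d,\kappa\})$ weighted least squares solves from a warm start, where $\kappa=\infty$ is allowed (Theorem~\ref{thm:warm}). A cold start costs a further factor $\sqrt d$ (Theorem~\ref{thm:cold}). To our knowledge, this is the first bound for the whole class that is subquadratic in $d$ and polylogarithmic in both the number of observations and the conditioning.
\item The iteration bounds hold for any strongly log-concave prior under which linear Gaussian models can be sampled. We also treat flat priors, hard constraints and non-Lipschitz losses (Corollary~\ref{cor:hard}).
\end{itemize}

\noindent\textit{Notations and conventions.}
We write $[b]=\{1,\dots,b\}$, $\|v\|_G^2=v^\top Gv$ and $\tv{\mu-\nu}=\sup_A|\mu(A)-\nu(A)|$. The density of $\mathcal N(0,t)$ on $\R$ is $g_t$, and $\Phi$ is the standard normal distribution function. The second derivative $\phi''$ of a convex function on $\R$ is understood as a measure. The letters $c,C,c_1,C_0$ denote positive universal constants, and $\Os$ hides polylogarithmic factors. We work in exact arithmetic.

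\section{Background and Problem Formulation}
\label{sec:background}

This section describes the target distribution, the exact splitting and the sampler.

\subsection{Bayesian Model}

The target is $\pi\propto e^{-U}$ on $\R^d$, where
\begin{equation}\label{eq:target}
U(\theta)=U_0(\theta)+\sum_{i=1}^b U_i(a_i^\top\theta).
\end{equation}
This is the model of \citet{VPD22} with scalar blocks and a separate prior term $U_0$.

\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item[$(A_0)$] $U_0$ is finite, and $U_0-\frac12\|\cdot\|_Q^2$ is convex for a known matrix $Q\succ0$.
\item[$(A_1)$] For $i\in[b]$, $U_i:\R\to\R$ is convex and $L_i$-Lipschitz, and $\|a_i\|_{Q^{-1}}\le1$.
\end{itemize}
\end{assumption}

The bound on $a_i$ is a normalization, since $(a_i,U_i)$ can be replaced by $(a_i/s,U_i(s\,\cdot))$. If every $U_i'$ is $M_i$-Lipschitz, let $\kappa$ be the largest eigenvalue of $I_d+Q^{-1}\sum_iM_ia_ia_i^\top$. Otherwise let $\kappa=\infty$. We set
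\[
L=\max\Big\{2,\sum_{i=1}^bL_i\Big\},\qquad J=\lceil\log_2(16L)\rceil,\qquad n_\star=\min\{d,\kappa\}.
\]
The algorithm does not need to know $\kappa$. It evaluates $U_i$, its one-sided derivatives and the generalized inverse of $U_i'$.

\begin{example}
\emph{Logistic regression.} With a Gaussian prior of precision $Q$ and covariates $x_i$, we can take $L_i=\|x_i\|_{Q^{-1}}$. A diffuse prior or large covariates can make $\kappa$ arbitrarily large, while $J$ grows logarithmically. For a Zellner prior $Q=\alpha\sum_ix_ix_i^\top$ we have $\kappa=1+1/(4\alpha)$.
\end{example}

\begin{example}
\emph{Non-smooth models.} Pinball and hinge losses satisfy $(A_1)$, as do the terms of a lasso, fused lasso or anisotropic total variation penalty. Here $\kappa=\infty$.
\end{example}

Curvature will be measured by second differences:
\begin{align*}
\delta_i(u,r)&=U_i(u+r)+U_i(u-r)-2U_i(u)=\int(r-|z-u|)_+\,U_i''(\dd z),\qquad r\ge0,\\
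\Delta(\theta,v)&=U(\theta+v)+U(\theta-v)-2U(\theta).
\end{align*}

\subsection{Instrumental Hierarchical Bayesian Model}

SGS replaces a factor $e^{-\phi(u)}$ by $e^{-\phi(z)}g_{\rho^2}(z-u)$, which changes the marginal distribution of $u$. We keep the factor and attach to it a Poisson process of pairs $(z,t)$, each consisting of a copy of $u$ and a variance. The likelihood of a Poisson process contains the exponential of minus its total intensity. We choose the intensity so that this term cancels the nonlinear part of $\phi$.

Let $\phi:\R\to\R$ be convex, let $I=(e_-,e_+)$ be a bounded interval, called the \emph{window}, and let $\rho>0$. Let $\ell$ be the affine function that agrees with $\phi$ at $e_-$ and $e_+$. Put
\[
B=(\ell-\phi)_+,\qquad p_-=\ell'-\phi'(e_-+),\qquad p_+=\phi'(e_+-)-\ell'.
\]
Then $p_\pm\ge0$ and $p_-+p_+=\phi''(I)$. Define a measure on $\R\times(0,\rho^2]$ by
\begin{equation}\label{eq:n}
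n(\dd z,\dd t)=B(z)\,\dd z\;\mathrm{Dirac}_{\rho^2}(\dd t)+\tfrac12\one_I(z)\,\phi''(\dd z)\;\one_{(0,\rho^2)}(t)\,\dd t .
\end{equation}

\begin{proposition}[Exact splitting]\label{prop:heat}
Given $u\in\R$, let $\mathcal Z$ be a Poisson process with intensity $g_t(z-u)\,n(\dd z,\dd t)$. Its total intensity $\psi(u)$ is finite and satisfies $\phi+\psi=\ell+R$, where
\begin{equation}\label{eq:R}
R(u)=(\phi-\ell)_+(u)+\frac12\int_0^{\rho^2}\big[p_-g_t(u-e_-)+p_+g_t(u-e_+)\big]\dd t\ \ge0 .
\end{equation}
Consequently, as a function of $u$, the likelihood $p(\mathcal Z\mid u)$ satisfies
\begin{equation}\label{eq:cancel}
e^{-\phi(u)}\,p(\mathcal Z\mid u)\ \propto\ \exp\Big(-\ell(u)-\sum_{(z,t)\in\mathcal Z}\frac{(z-u)^2}{2t}-R(u)\Big).
\end{equation}
If $u\in I$ is at distance at least $r$ from both endpoints, then
$R(u)\le\phi''(I)\,\rho\,e^{-r^2/(2\rho^2)}/\sqrt{2\pi}$.
\end{proposition}
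\begin{proof}See Appendix~\ref{app:A}.\end{proof}

Well inside the window, the factor has therefore become a sum of quadratic penalties. The remainder is computable, since $\int_0^{\rho^2}g_t(y)\,\dd t=2\rho\,g_1(y/\rho)-2|y|\Phi(-|y|/\rho)$.

\subsection{Poisson Split Gibbs Sampler}

It remains to choose the windows. A wide window may contain so much curvature that its auxiliary variables freeze the chain. A narrow window requires a precise localization of $a_i^\top\theta$, which also slows the chain. Algorithm~\ref{alg} balances the two by halving all windows repeatedly. It stops refining a factor once further localization would cost more than the curvature that is left.

The algorithm has one integer parameter $K$, which will be logarithmic in the problem size. For $G\succ0$, it estimates $\|a_i\|_{G^{-1}}^2$ by
\[
\hat\sigma_i^2(G)=\frac{3}{2q}\sum_{l=1}^q(a_i^\top\zeta_l)^2,\qquad q=36K,
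\]
where $\zeta_1,\dots,\zeta_q$ are fresh independent draws from $\mathcal N(0,G^{-1})$, shared by all $i$.

\begin{algo}[One iteration of the Poisson split Gibbs sampler, PSGS]\label{alg}
The input is the current state $\theta$. Write $s_j=2^{-j}$, and initialize $G=Q$ and $S_0=[b]$.
\begin{enumerate}
\item \emph{Windows.} For $j=0,\dots,J$:
\begin{enumerate}
\item Set $G_j=G$ and draw $y_j\sim\mathcal N(\theta,(KG_j)^{-1})$.
\item For $i\in S_j$, set $c_i\gets a_i^\top y_j$, $r_i\gets s_j$ and $\tau_{ij}=\delta_i(c_i,8s_j)$.
\item If $j<J$, set $S\gets S_j$, and for $k=J,J-1,\dots,0$ update in turn
\[
G\gets G+2^{-k}s_j^{-2}\sum_{i\in S}\tau_{ij}a_ia_i^\top,\qquad
S\gets\{i\in S:\hat\sigma_i^2(G)>s_j^2/4\}.
\]
Then set $S_{j+1}=S_j\setminus S$.
\end{enumerate}
\item \emph{Auxiliary variables.} Independently for $i\in[b]$, draw $\mathcal Z_i$ as in Proposition~\ref{prop:heat}, with $\phi=U_i$, $u=a_i^\top\theta$, window $I_i=(c_i-4r_i,c_i+4r_i)$ and $\rho_i=r_i/\sqrt K$.
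\item \emph{Master parameter.} Draw $\theta'\sim\gamma_W$ and move to it with probability $\min\{1,e^{R_W(\theta)-R_W(\theta')}\}$, where $\gamma_W$ and $R_W$ are given below.
\end{enumerate}
\end{algo}

The final $c_i$ and $r_i$ are those of the last level $j$ with $i\in S_j$, and $\tau_i$ denotes $\tau_{ij}$ at that level. We write $\ell_i,B_i,n_i,\psi_i,R_i$ for the objects of Proposition~\ref{prop:heat} attached to factor $i$. The variable $W$ collects $y_0,\dots,y_J$, the processes $\mathcal Z_i$, and the standard normal seeds used for the $\zeta_l$. Finally, $R_W(\theta)=\sum_iR_i(a_i^\top\theta)$ and
\begin{equation}\label{eq:gamma}
\gamma_W(\theta)\propto\exp\Bigg(-U_0(\theta)-\frac K2\sum_{j=0}^J\|\theta-y_j\|_{G_j}^2-\sum_{i=1}^b\bigg[\ell_i(a_i^\top\theta)+\sum_{(z,t)\in\mathcal Z_i}\frac{(z-a_i^\top\theta)^2}{2t}\bigg]\Bigg).
\end{equation}

\begin{proposition}[Exactness]\label{prop:exact}
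If $\theta\sim\pi$, the conditional density of $\theta$ given $W$ is
\[
\pi_W=Z_W^{-1}\gamma_We^{-R_W},\qquad Z_W=\int\gamma_We^{-R_W}\le1 .
\]
For every $K\ge1$, the transition kernel $P$ of PSGS is reversible with respect to $\pi$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:A}.\end{proof}

\subsubsection{Sampling the Auxiliary Variables}

Both parts of \eqref{eq:n} can be simulated by thinning. Concavity of $B_i$ on $I_i$ gives
\begin{equation}\label{eq:B}
B_i\le2B_i(c_i)=\delta_i(c_i,4r_i)\le\tau_i .
\end{equation}
For the first part, draw a Poisson$(\tau_i)$ number of points $z\sim\mathcal N(u,\rho_i^2)$ and keep each with probability $B_i(z)/\tau_i$. For the second, draw a Poisson number of pairs with mean $\rho_iU_i''(I_i)/\sqrt{2\pi}\le\tau_i$. In each pair, $z$ is drawn from $U_i''$ restricted to $I_i$ by inverting $U_i'$, and $\sqrt t$ is uniform on $(0,\rho_i)$. Keep the pair with probability $e^{-(z-u)^2/(2t)}$.

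Proposition~\ref{prop:windows} will show that $\sum_i\tau_i\le9dJ$ with high probability. An iteration thus creates $\Os(d)$ pairs, however large $b$ is.

\subsubsection{Sampling the Master Parameter}

By a \emph{solve} we mean the solution of one linear system with matrix $G=Q+\sum_iw_ia_ia_i^\top$, where $w_i\ge0$. A draw from $\mathcal N(0,G^{-1})$ takes one solve, with right-hand side $Q^{1/2}\xi_0+\sum_i\sqrt{w_i}\,\xi_ia_i$ for standard normal $\xi_0,\dots,\xi_b$.

If the prior is Gaussian with precision $Q$, then $\gamma_W$ is Gaussian and its precision is a multiple of such a matrix. One iteration then costs $\mathcal O(KJ^2)$ solves and passes over the data. With sketching preconditioners, a high-precision solve takes time nearly linear in the number of non-zero entries of the design, plus $\Os(d^3)$ \citep{CW13}. For a general prior, Step~3 requires in addition one posterior draw for a linear Gaussian model under that prior.

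\subsection{Connections with Optimization Methods and Earlier Samplers}

SGS is a stochastic version of the quadratic penalty method. PSGS is closer to iteratively reweighted least squares. Step~1 follows the use of Lewis weights and John ellipsoids in optimization \citep{CP15,CCLY19}, and especially the multiscale weights of \citet{JLLS24}. The estimator $\hat\sigma_i^2$ goes back to \citet{SS11}.

Gaussian observations whose precisions depend on earlier observations are the ``crumbs'' of \citet{Neal03}. Any rule for choosing their precisions is valid, so we need no regularity of the weights and no determinant in the acceptance ratio. Auxiliary variables that switch off most factors appear in \citet{MA14}, and in Poisson form in \citet{ZDS19}. The factors that remain active in those schemes are not Gaussian. \citet{PS12} use L\'evy processes to build penalties that are Gaussian scale mixtures. Proposition~\ref{prop:heat} applies to every convex loss.

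\section{Quantitative Results on the Instrumental Model}
\label{sec:quant}

The analysis needs two properties of $W$. It must say enough about $\theta$ to make the remainder $R_W$ negligible, and little enough that nearby values of $\theta$ cannot be told apart.

\subsection{Results}

From now on Assumption~\ref{ass} is in force, and $K\ge C_0\log(bdL)$ for a sufficiently large $C_0$. Let $\PP_\theta$ be the distribution of $W$ when the input is $\theta$. Let $\mathcal E$ be the event that all estimates computed in Step~1 satisfy $\|a_i\|_{G^{-1}}^2\le\hat\sigma_i^2(G)\le2\|a_i\|_{G^{-1}}^2$, and let
\[
\mathcal E_\theta=\mathcal E\cap\big\{|a_i^\top(y_j-\theta)|\le s_j\text{ for all }j\le J\text{ and }i\in S_j\big\}.
\]

\begin{proposition}[Size of the windows]\label{prop:windows}
For every $\theta$, we have $\PP_\theta(\mathcal E_\theta^c)\le\eta:=2b(J+1)^2e^{-K/2}$. On $\mathcal E$,
\begin{equation}\label{eq:w1}
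\|a_i\|_{G_J^{-1}}\le r_i\ \text{ for all }i,\qquad\sum_i\tau_i\le9dJ,\qquad\sum_i\frac{\tau_i}{r_i^2}a_ia_i^\top\preceq2G_J .
\end{equation}
On $\mathcal E_\theta$, every $v$ with $\Delta(\theta,v)\le1$ satisfies
\begin{equation}\label{eq:w2}
\|v\|_{G_J}\le48J\sqrt{n_\star}.
\end{equation}
\end{proposition}

\begin{proposition}[Size of the remainder]\label{prop:remainder}
If $\theta\sim\pi$ and $W\sim\PP_\theta$, then $\E[1-Z_W]\le e^{-K/4}$.
\end{proposition}

\begin{proposition}[Overlap]\label{prop:overlap}
Let $h^2=c_1/(KJ^3n_\star)$ for a sufficiently small $c_1$. If $\Delta(\theta,v)\le1$, then
$\tv{\PP_{\theta+hv}-\PP_{\theta-hv}}\le1/2$.
\end{proposition}

The three proofs are given in Appendix~\ref{app:B}. In Proposition~\ref{prop:overlap}, distance is measured by the second differences of $U$ itself. This is why no conditioning assumption or rounding is needed.

\subsection{Illustration on a Laplace Factor}

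Take $\phi(u)=|u|$ and a window containing the origin. The pairs from the second part of \eqref{eq:n} all have $z=0$, and their variances have intensity $g_t(u)\,\dd t$ on $(0,\rho^2)$. We have the identity
\begin{equation}\label{eq:green}
\int_0^\infty\big(1-e^{-x^2/(2t)}\big)g_t(y)\,\dd t=\sqrt{y^2+x^2}-|y| ,
\end{equation}
which follows from $e^{-x^2/(2t)}g_t(y)=g_t(\sqrt{y^2+x^2})$ and the formula after Proposition~\ref{prop:heat}. As $\rho\to\infty$, the total precision $\sum1/t$ of these pairs therefore has Laplace transform $s\mapsto\exp(|u|-\sqrt{u^2+2s})$. This is the inverse Gaussian conditional distribution of the Bayesian lasso \citep{PC08}.

\section{Main Results: Explicit Mixing Time Bounds}
\label{sec:main}

The proofs for this section are given in Appendix~\ref{app:C}.

\subsection{Explicit Convergence Rates}

We combine Proposition~\ref{prop:overlap} with an isoperimetric inequality for second differences. Its proof uses the localization method of \citet{LS93} and \citet{KLS95}.

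\begin{proposition}\label{prop:iso}
Let $h>0$, and let $A_1,A_2$ be Borel sets such that
\begin{equation}\label{eq:sep}
\Delta\Big(\frac{\theta_1+\theta_2}2,\frac{\theta_2-\theta_1}{2h}\Big)>1\qquad\text{for all }\theta_1\in A_1,\ \theta_2\in A_2 .
\end{equation}
Then $\pi\big((A_1\cup A_2)^c\big)\ge\frac h7\,\pi(A_1)\pi(A_2)$.
\end{proposition}

\begin{theorem}[Convergence rate]\label{thm:rate}
Suppose that Assumption~\ref{ass} holds and that $K\ge C_0\log(bdL)$. If $\|\dd\nu/\dd\pi\|_{L^2(\pi)}\le\omega$, then for every $T\ge0$,
\[
\tv{\nu P^T-\pi}\le\omega\exp\Big(-\frac{c\,T}{KJ^3\min\{d,\kappa\}}\Big)+\omega\,Te^{-K/8}.
\]
\end{theorem}

The second term accounts for rejections in Step~3. It is not a bias: $\pi$ is invariant, so the left-hand side is non-increasing in $T$.

\subsection{User-Friendly Mixing Time Bounds}

\begin{theorem}[Complexity bound, warm start]\label{thm:warm}
Suppose that Assumption~\ref{ass} holds and that $\|\dd\nu/\dd\pi\|_{L^2(\pi)}\le\omega$. Let $0<\epsilon<1$, $\Lambda=\log(bdL\omega/\epsilon)$ and $K=\lceil C\Lambda\rceil$. Then $\tv{\nu P^T-\pi}\le\epsilon$ for all $T\ge T_0$, where
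\[
T_0=\mathcal O\big(\min\{d,\kappa\}\,\Lambda^5\big).
\]
For a Gaussian prior with precision $Q$, each iteration costs $\mathcal O(\Lambda^3)$ solves and passes over the data.
\end{theorem}

For a cold start we use the annealing schedule of \citet{LV06}. Let $\pi_\beta\propto e^{-\beta U}$, and set
\[
\beta_0=L^{-2},\qquad\beta_{k+1}=\min\Big\{1,\Big(1+\frac1{2\sqrt d}\Big)\beta_k\Big\}.
\]
Draw a point from the density proportional to $e^{-\beta_0U_0}$, and run PSGS on $\pi_{\beta_0},\pi_{\beta_1},\dots,\pi_1$ in turn. For a non-Gaussian prior, Step~3 now uses $\beta U_0$ in place of $U_0$.

\begin{theorem}[Complexity bound, cold start]\label{thm:cold}
Suppose that Assumption~\ref{ass} holds. Let $0<\epsilon<1$, $\Lambda=\log(bdL/\epsilon)$ and $K=\lceil C\Lambda\rceil$. With $\mathcal O(n_\star\Lambda^5)$ iterations at each temperature, the output is within $\epsilon$ of $\pi$ in total variation. The total number of iterations is
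\[
\mathcal O\big(\sqrt d\,\min\{d,\kappa\}\,\Lambda^6\big)=\mathcal O\big(d^{3/2}\Lambda^6\big).
\]
\end{theorem}

This procedure needs neither the mode nor an estimate of the covariance of $\pi$.

\subsection{Non-Strongly Log-Concave and Constrained Targets}

The Lipschitz constants and the prior enter only through $\log L$. We can therefore afford to add a very weak Gaussian prior and to clip the derivatives of the losses at a very high level.

\begin{corollary}\label{cor:hard}
Let $U(\theta)=\sum_{i=1}^bU_i(a_i^\top\theta)$, where $\|a_i\|=1$ and each $U_i:\R\to(-\infty,+\infty]$ is convex and lower semicontinuous. Suppose that $\pi\propto e^{-U}$ is a probability density, and that we know $\theta_0$ and positive numbers $\underline r,\bar r,L_0,D$ such that:
\begin{enumerate}
\item[(i)] each $U_i$ is finite and $L_0$-Lipschitz on $[a_i^\top\theta_0-\underline r,\,a_i^\top\theta_0+\underline r]$;
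\item[(ii)] $U(\theta_0)-\inf U\le D$ and $\E_\pi\|\theta-\theta_0\|^2\le\bar r^2$.
\end{enumerate}
For $0<\epsilon<1$, put $\lambda=L_0+(d+D)/(\epsilon\underline r)$ and
\[
\tilde U_i(u)=\min_z\{U_i(z)+\lambda|u-z|\},\qquad
\tilde U(\theta)=\frac{\epsilon}{\bar r^2}\|\theta-\theta_0\|^2+\sum_i\tilde U_i(a_i^\top\theta).
\]
The procedure of Theorem~\ref{thm:cold}, applied to $\tilde U$, returns a point within $3\epsilon$ of $\pi$ in total variation. It uses $\mathcal O\big(d^{3/2}\log^9(bd(2+\lambda\bar r)/\epsilon)\big)$ solves.
\end{corollary}

This covers probit and Poisson regression with flat priors, under any system of linear inequalities with non-empty interior, whenever the posterior is proper.

\subsection{Comparison with Existing MCMC Schemes}

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Reference & Target & Start & Cost ($\Os$) & Unit\\
\midrule
\citet{VPD22} & smooth & cold & $\kappa d^2/\epsilon$ & SGS steps\\
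\citet{LC26} & smooth, convex prior & cold & $\kappa\sqrt d$ & proximal steps\\
\citet{KV25} & log-concave, rounded & warm & $d^2$ & evaluations\\
\citet{CK26} & polytope & warm & $d^2$ & Dikin steps\\
\citet{GKV24} & polytope & warm & $b^{1/3}d^{4/3}$ & Hamiltonian steps\\
\midrule
Theorem~\ref{thm:warm} & any convex losses & warm & $\min\{d,\kappa\}$ & solves\\
Theorem~\ref{thm:cold} & any convex losses & cold & $\sqrt d\min\{d,\kappa\}$ & solves\\
\bottomrule
\end{tabular}
\caption{Complexity bounds in total variation. The first three rows do not require the scalar factors of \eqref{eq:target}.}
\label{tab}
\end{table}

Table~\ref{tab} summarizes the comparison. The main gain is for non-smooth or ill-conditioned models with many observations, where a solve costs about as much as an evaluation of $U$. There, even our cold start bound is below the warm start bound of general log-concave samplers. For smooth, well-conditioned targets, gradient methods can be faster than Theorem~\ref{thm:cold}. The uniform distribution on a polytope is a special case of Corollary~\ref{cor:hard}. It is also the subject of the recent preprint of \citet{Gu26}, and we claim no priority for that case.

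\section{Conclusion}

Random penalty parameters make variable splitting exact for every convex scalar loss. With windows chosen by leverage scores, they give a sampler for convex generalized linear models whose number of solves is nearly linear in $d$ from a warm start and polylogarithmic in all other parameters.

Several questions remain open. We do not treat blocks of dimension larger than one, which SGS allows. We do not know whether the factor $\sqrt d$ in Theorem~\ref{thm:cold} is necessary, or whether the factor $d$ in Theorem~\ref{thm:warm} can be reduced by a better choice of weights. Finally, we have not optimized the logarithmic factors or run numerical experiments, so the practical value of PSGS is untested.

\appendix

\section{Proofs of the Results of Section~\ref{sec:background}}
\label{app:A}

\begin{proof}[Proof of Proposition~\ref{prop:heat}]
By convexity, $\ell\ge\phi$ on $I$ and $\ell\le\phi$ outside $I$. Hence $B=(\ell-\phi)\one_I$ is Lipschitz with compact support, and
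\[
B''=p_-\mathrm{Dirac}_{e_-}+p_+\mathrm{Dirac}_{e_+}-\one_I\phi''
\]
is a finite signed measure. Integrate the heat equation $\partial_t(B*g_t)=\frac12B''*g_t$ over $(0,\rho^2)$. The integrals converge absolutely because $g_t\le(2\pi t)^{-1/2}$. We obtain
\begin{align*}
\psi(u)&=B*g_{\rho^2}(u)+\frac12\int_0^{\rho^2}(\one_I\phi'')*g_t(u)\,\dd t\\
&=B(u)+\frac12\int_0^{\rho^2}\big[p_-g_t(u-e_-)+p_+g_t(u-e_+)\big]\dd t .
\end{align*}
Since $\phi+B=\ell+(\phi-\ell)_+$, this proves that $\phi+\psi=\ell+R$.

Let $u_0$ be the midpoint of $I$. The intensities at $u$ and $u_0$ are finite and equivalent. The density of the law of $\mathcal Z$ at $u$ with respect to its law at $u_0$ is therefore
\[
p(\mathcal Z\mid u)=e^{\psi(u_0)-\psi(u)}\prod_{(z,t)\in\mathcal Z}\frac{g_t(z-u)}{g_t(z-u_0)},
\]
which gives \eqref{eq:cancel}. For the last claim, note that $(\phi-\ell)_+=0$ on $I$, and that $g_t(y)\le(2\pi t)^{-1/2}e^{-r^2/(2\rho^2)}$ when $|y|\ge r$ and $t\le\rho^2$.
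\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
The law of the seeds does not depend on $\theta$. The matrix $G_j$ is a function of the seeds and of $y_0,\dots,y_{j-1}$. The windows are functions of the seeds and of $y_0,\dots,y_J$. With respect to a measure that does not depend on $\theta$, the density of $\PP_\theta$ is thus
\begin{equation}\label{eq:lik}
\prod_{j=0}^J\mathcal N\big(y_j;\theta,(KG_j)^{-1}\big)\ \prod_{i=1}^bp(\mathcal Z_i\mid a_i^\top\theta).
\end{equation}
Multiplying by $e^{-U(\theta)}$ and applying \eqref{eq:cancel} to each factor gives $\pi_W$.

Step~3 is the independence Metropolis kernel $M_W$ with target $\pi_W$ and proposal $\gamma_W$. Hence
$\pi(\dd\theta)P(\theta,\dd\theta')=\E[\pi_W(\dd\theta)M_W(\theta,\dd\theta')]$ is symmetric.
\end{proof}

\section{Proofs of the Results of Section~\ref{sec:quant}}
\label{app:B}

The integral representation of $\delta_i$ shows that it is non-decreasing in $r$, and that
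\begin{align}
\delta_i(u,sr)&\le s\,\delta_i(u,r)\qquad(0\le s\le1),\label{eq:d1}\\
\delta_i(u,r)&\le\delta_i(u',r+|u-u'|),\label{eq:d2}\\
r\,U_i''([u-r,u+r])&\le\delta_i(u,2r).\label{eq:d3}
\end{align}
Since $U_i''(\R)\le2L_i$, we have $\delta_i(u,r)\le2L_ir$. In the smooth case, $\delta_i(u,r)\le M_ir^2$. By $(A_0)$,
\begin{equation}\label{eq:d4}
\|v\|_Q^2+\sum_i\delta_i(a_i^\top\theta,|a_i^\top v|)\le\Delta(\theta,v).
\end{equation}
For $k=1,2$, let $\mathcal B_k=\{x\in\R^d:|a_i^\top x-c_i|\le kr_i\text{ for all }i\}$. The last claim of Proposition~\ref{prop:heat}, with $\rho_i=r_i/\sqrt K\le1$, gives
\begin{equation}\label{eq:Rsmall}
0\le R_W\le Le^{-K/2}\quad\text{on }\mathcal B_2 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:windows}}

\emph{Failure probability.} Given the past, each ratio $\hat\sigma_i^2(G)/\|a_i\|^2_{G^{-1}}$ is distributed as $\frac32\chi^2_q/q$. It lies outside $[1,2]$ with probability at most $2e^{-q/72}=2e^{-K/2}$. There are at most $bJ(J+1)$ such estimates.

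If all estimates made before level $j$ are accurate, then
\begin{equation}\label{eq:inv}
\|a_i\|_{G_j^{-1}}\le s_j\qquad\text{for }i\in S_j .
\end{equation}
For $j=0$ this is $(A_1)$. For $j\ge1$, an index in $S_j$ was removed from $S$ at level $j-1$. At that moment $\|a_i\|^2_{G^{-1}}\le\hat\sigma_i^2(G)\le s_j^2$, and $G$ only increases afterwards. Under \eqref{eq:inv}, $a_i^\top(y_j-\theta)$ is conditionally centered Gaussian with variance at most $s_j^2/K$. Its absolute value exceeds $s_j$ with probability at most $2e^{-K/2}$. There are at most $b(J+1)$ such events, and a union bound over the first failure gives $\PP_\theta(\mathcal E_\theta^c)\le\eta$.

\medskip\noindent\emph{Total weight.} We now work on $\mathcal E$. The first bound in \eqref{eq:w1} follows from \eqref{eq:inv}. Write
\[
G_J=Q+\sum_{j<J}\sum_{i\in S_j}w_{ij}\,s_j^{-2}a_ia_i^\top ,
\]
where $w_{ij}$ is the sum of $2^{-k}\tau_{ij}$ over the rounds $k$ in which $i$ takes part. Then $w_{ij}\le2\tau_{ij}$, and $w_{ij}\ge\tau_{ij}$ for $i\in S_j\setminus S_{j+1}$.

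At the end of round $k$ of level $j$, every $i$ still in $S$ has $\|a_i\|^2_{G^{-1}}>s_j^2/8$. Also $G\succeq2^{-k}s_j^{-2}\sum_{i\in S}\tau_{ij}a_ia_i^\top$. Taking the trace against $G^{-1}$ gives
\begin{equation}\label{eq:trace}
2^{-k}\sum_{i\in S}\tau_{ij}\le8d .
\end{equation}
The next round therefore adds total weight at most $16d$. The first round adds at most $2^{-J}\cdot16L\le1$. Hence
\begin{equation}\label{eq:mass}
\sum_{i\in S_j}w_{ij}\le1+16dJ\le17dJ .
\end{equation}
By \eqref{eq:trace} with $k=0$, the indices whose last level is a given $j<J$ have $\sum\tau_i\le8d$. Those in $S_J$ have $\sum\tau_i\le16Ls_J\le1$. This proves the second bound in \eqref{eq:w1}.

For the third, the indices outside $S_J$ contribute at most $G_J$, because $w_{ij}\ge\tau_i$ at their last level. The indices in $S_J$ also contribute at most $G_J$, because $a_ia_i^\top/r_i^2\preceq G_J$ and $\sum_{i\in S_J}\tau_i\le1$.

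\medskip\noindent\emph{Proof of \eqref{eq:w2}.} Work on $\mathcal E_\theta$ and let $\Delta(\theta,v)\le1$. Put $N=\|v\|_{G_J}$, $u_i=a_i^\top\theta$ and $\lambda_{ij}=|a_i^\top v|/s_j$. For $i\in S_j$, \eqref{eq:inv} gives $\lambda_{ij}\le N$, and \eqref{eq:d2} gives $\tau_{ij}\le\delta_i(u_i,9s_j)$. If $\lambda_{ij}>9$, then \eqref{eq:d1} gives $\tau_{ij}\le(9/\lambda_{ij})\,\delta_i(u_i,|a_i^\top v|)$. In all cases,
\[
w_{ij}\lambda_{ij}^2\le81\,w_{ij}+18N\,\delta_i(u_i,|a_i^\top v|).
\]
Summing over $i$ and $j$ and using \eqref{eq:d4} and \eqref{eq:mass}, we find
\[
N^2\le1+1377\,dJ^2+18JN ,
\]
so $N\le48J\sqrt d$. If $\kappa<\infty$, then $w_{ij}/s_j^2\le128M_i$. In that case
$N^2\le\|v\|_Q^2+128J\sum_iM_i(a_i^\top v)^2\le128J\kappa$, since $\|v\|_Q\le1$. \qed

\subsection{Proof of Proposition~\ref{prop:remainder}}

On $\mathcal E_\theta$ we have $\theta\in\mathcal B_1$, so $\E[\pi_W(\mathcal B_1^c)]\le\eta$. By Markov's inequality, with probability at least $1-3\eta$ the event $\mathcal E$ holds and $\pi_W(\mathcal B_1)\ge1/2$. Fix such a $W$. By \eqref{eq:Rsmall} and the lower bound on $K$,
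\begin{equation}\label{eq:three}
\gamma_W(\mathcal B_1)\ge Z_W\,\pi_W(\mathcal B_1)\ge\frac{Z_W}2\ge\frac12\exp(-Le^{-K/2})\,\gamma_W(\mathcal B_2)\ge\frac13\gamma_W(\mathcal B_2).
\end{equation}

We use the isoperimetric inequality of \citet{BL96}. If a probability measure is $1$-strongly log-concave for a Euclidean norm and a set has measure $\Phi(\alpha)$, then its $s$-neighborhood has measure at least $\Phi(\alpha+s)$. By \eqref{eq:gamma}, $\gamma_W$ is $1$-strongly log-concave for $\|\cdot\|_{KG_J}$. By \eqref{eq:w1}, $\mathcal B_2$ contains the $\sqrt K$-neighborhood of $\mathcal B_1$ in this norm. Writing $\gamma_W(\mathcal B_1)=\Phi(\alpha)$, we get from \eqref{eq:three} that
\[
\Phi(\alpha+\sqrt K)\le\gamma_W(\mathcal B_2)\le3\Phi(\alpha).
\]
If $\alpha\le-1$, log-concavity of $\Phi$ would give $\Phi(\alpha+1)/\Phi(\alpha)\ge\Phi(0)/\Phi(-1)>3$, a contradiction. Hence $\gamma_W(\mathcal B_2)\ge\Phi(\sqrt K-1)$. Using \eqref{eq:Rsmall} once more,
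\[
\E[1-Z_W]\le3\eta+Le^{-K/2}+e^{-(\sqrt K-1)^2/2}\le e^{-K/4}
\]
when $C_0$ is large enough. \qed

\subsection{Proof of Proposition~\ref{prop:overlap}}

We bound the affinity $\mathcal A=\int\sqrt{\dd\PP_{\theta+hv}\,\dd\PP_{\theta-hv}}$ from below. Put $u_i=a_i^\top\theta$ and $x_i=h\,a_i^\top v$.

The geometric mean of the Gaussian densities with means $\theta\pm hv$ and precision $KG_j$ equals the density with mean $\theta$, multiplied by $\exp(-Kh^2\|v\|^2_{G_j}/2)$. The affinity of two Poisson processes with intensities $f_+\dd n$ and $f_-\dd n$ is $\exp(-\frac12\int(\sqrt{f_+}-\sqrt{f_-})^2\dd n)$. Applying both facts to \eqref{eq:lik} gives the exact formula
\begin{equation}\label{eq:aff}
\mathcal A=\E_\theta\exp\Big(-\frac{Kh^2}2\sum_{j=0}^J\|v\|_{G_j}^2-\sum_{i=1}^bH_i\Big),
\end{equation}
where
\[
H_i=\frac{\psi_i(u_i+x_i)+\psi_i(u_i-x_i)-2\psi_i(u_i)}2+\int\big(1-e^{-x_i^2/(2t)}\big)g_t(z-u_i)\,n_i(\dd z,\dd t).
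\]
Write $H_i=H_i^{(0)}+H_i^{(1)}+H_i^{(2)}$. Here $H_i^{(0)}$ is the second difference, and $H_i^{(1)},H_i^{(2)}$ come from the two parts of \eqref{eq:n}.

We bound the exponent in \eqref{eq:aff} on $\mathcal E_\theta$. Put $N=\|v\|_{G_J}$ and $\lambda_i=|a_i^\top v|/r_i$. Proposition~\ref{prop:windows} gives
\[
\lambda_i\le N,\qquad\sum_i\tau_i\lambda_i^2\le2N^2,\qquad KJh^2N^2\le48^2c_1 .
\]
In particular, the Gaussian term in \eqref{eq:aff} is at most $Cc_1$. For small $c_1$ we also have $|x_i|\le r_i$, so $\theta\pm hv\in\mathcal B_2$.

Since $\psi_i=\ell_i+R_i-U_i$, with $U_i$ convex and $R_i\ge0$, \eqref{eq:Rsmall} gives
\[
\sum_iH_i^{(0)}\le\tfrac12\big[R_W(\theta+hv)+R_W(\theta-hv)\big]\le Le^{-K/2}.
\]
By \eqref{eq:B},
\[
\sum_iH_i^{(1)}\le\sum_i\frac{x_i^2\tau_i}{2\rho_i^2}=\frac{Kh^2}2\sum_i\tau_i\lambda_i^2\le Cc_1 .
\]
By \eqref{eq:green},
\begin{equation}\label{eq:H2}
H_i^{(2)}\le\frac12\int_{I_i}\min\Big\{|x_i|,\frac{x_i^2}{2|z-u_i|}\Big\}\,U_i''(\dd z).
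\end{equation}

\emph{Case $n_\star=d$.} Split the integral in \eqref{eq:H2} at $|z-u_i|=|a_i^\top v|/2$. By \eqref{eq:d3}, the inner part is at most $h\,\delta_i(u_i,|a_i^\top v|)$. The outer part is at most $\frac12h^2|a_i^\top v|\,U_i''(I_i)\le h^2\lambda_i\tau_i/8$, again by \eqref{eq:d3}. Using \eqref{eq:d4}, \eqref{eq:w1} and $2\lambda_i\le1+\lambda_i^2$,
\[
\sum_iH_i^{(2)}\le h+\frac{h^2}{16}\big(9dJ+2N^2\big)\le\sqrt{c_1}+Cc_1 .
\]

\emph{Case $n_\star=\kappa<d$.} If $|x_i|\le h/L$, then \eqref{eq:H2} is at most $L_i|x_i|$, so these indices contribute at most $h$ in total. For the others, use $U_i''(\dd z)\le M_i\dd z$, $|x_i|\le1$, and $|z-u_i|\le5$ on $I_i$. This gives
\[
H_i^{(2)}\le M_i\int_0^5\min\Big\{|x_i|,\frac{x_i^2}{2y}\Big\}\dd y=\frac{M_ix_i^2}2\Big(1+\log\frac{10}{|x_i|}\Big)\le M_ix_i^2\log\frac{10L}h .
\]
We have $\sum_iM_ix_i^2\le h^2\kappa$. Since $\kappa<d$, we also have $\log(10L/h)\le CK+\log(1/c_1)$. Hence $\sum_iH_i^{(2)}\le\sqrt{c_1}+Cc_1\log(e/c_1)$.

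\medskip
For small $c_1$ and large $C_0$, the exponent in \eqref{eq:aff} is therefore at least $-1/20$ on $\mathcal E_\theta$, and $\eta\le1/20$. Thus $\mathcal A\ge0.9$, and the total variation distance is at most $\sqrt{1-\mathcal A^2}<1/2$. \qed

\section{Proofs of the Results of Section~\ref{sec:main}}
\label{app:C}

\subsection{Proof of Proposition~\ref{prop:iso}}

We use the localization lemma of \citet{LS93}. It states that if two lower semicontinuous integrable functions on $\R^d$ have positive integrals, then there are a segment $x\mapsto\theta(x)$, $x\in[0,1]$, and an affine function $l\ge0$ on $[0,1]$, such that both functions have positive integrals along the segment against $l(x)^{d-1}\dd x$.

Suppose that the inequality fails. By inner regularity, it fails for compact subsets of $A_1$ and $A_2$. Since $\Delta$ is continuous, it also fails for bounded open neighborhoods $O_1,O_2$ of these subsets whose closures satisfy \eqref{eq:sep}. Let $O_3=(O_1\cup O_2)^c$, and choose $\alpha<\pi(O_1)$ with $\pi(O_3)<\frac h7\alpha\,\pi(O_2)$. Apply the lemma to $(\one_{O_1}-\alpha)\pi$ and $(\frac h7\alpha\one_{O_2}-\one_{O_3})\pi$. We obtain a log-concave probability density
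\[
p(x)\propto e^{-U(\theta(x))}\,l(x)^{d-1}\one_{[0,1]}(x)
\]
such that, identifying sets with their preimages on the segment,
\begin{equation}\label{eq:needle}
p(O_3)<\frac h7\,p(O_1)\,p(O_2).
\end{equation}

Call $(x_1,x_2)\subset[0,1]$ a \emph{gap} if it avoids $\bar O_1\cup\bar O_2$ and has one endpoint in each of these closures. Gaps are disjoint subsets of $O_3$, and every point of $O_1$ is separated from every point of $O_2$ by some gap. Hence $p(O_1)p(O_2)\le\sum_{\text{gaps}}p([0,x_1])\,p([x_2,1])$. To contradict \eqref{eq:needle}, it suffices to show that each gap satisfies
\begin{equation}\label{eq:gap}
p((x_1,x_2))\ge\frac h7\min\big\{p([0,x_1]),\,p([x_2,1])\big\}.
\end{equation}

Let $\bar x=(x_1+x_2)/2$ and $\varrho=(x_2-x_1)/(2h)$. By \eqref{eq:sep} and log-concavity of the weight $l^{d-1}\one_{[0,1]}$, we have $p(\bar x+\varrho)p(\bar x-\varrho)\le e^{-1}p(\bar x)^2$. By symmetry, assume that $p(\bar x+\varrho)\le e^{-1/2}p(\bar x)$. Log-concavity then gives $p(x+\varrho)\le e^{-1/2}p(x)$ for all $x\ge\bar x$. There are two cases.
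\begin{itemize}
\item If $p\le e\,p(\bar x)$ on $[\bar x,\bar x+\varrho]$, the mass to the right of $\bar x$ is at most $e\varrho\,p(\bar x)/(1-e^{-1/2})\le7\varrho\,p(\bar x)$.
\item Otherwise, log-concavity gives $p(\bar x-s)\le e^{-s/\varrho}p(\bar x)$ for $s\ge0$. The mass to the left of $\bar x$ is then at most $\varrho\,p(\bar x)$.
\end{itemize}
On the side just identified, let $F(s)$ be the mass at distance at least $s$ from $\bar x$. The function $F$ is log-concave and $(\log F)'(0)\le-1/(7\varrho)$. Hence $F(0)\ge e^{h/7}F(h\varrho)$. The gap has mass at least $F(0)-F(h\varrho)\ge\frac h7F(h\varrho)$, which proves \eqref{eq:gap}. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Let $P_*(\theta,\cdot)=\E_\theta[\pi_W]$ be the kernel that samples the conditional distribution exactly. As the marginal chain of a two-block Gibbs sampler, it is reversible and positive semidefinite on $L^2(\pi)$.

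\medskip\noindent\emph{Spectral gap of $P_*$.} Let $\pi(A)\le1/2$, and define
\[
A_1=\{\theta\in A:P_*(\theta,A^c)<1/4\},\qquad A_2=\{\theta\in A^c:P_*(\theta,A)<1/4\},
\]
and $A_3=(A_1\cup A_2)^c$. For $\theta_1\in A_1$ and $\theta_2\in A_2$,
\[
\tv{\PP_{\theta_1}-\PP_{\theta_2}}\ge\tv{P_*(\theta_1,\cdot)-P_*(\theta_2,\cdot)}>1/2 .
\]
By Proposition~\ref{prop:overlap}, these sets satisfy \eqref{eq:sep} with $h^2=c_1/(KJ^3n_\star)$. If $\pi(A_3)<\pi(A)/2$, then $\pi(A_1)\ge\pi(A)/2$ and $\pi(A_2)\ge1/4$. Together with Proposition~\ref{prop:iso}, this shows that $\pi(A_3)\ge h\,\pi(A)/56$ in all cases. By reversibility,
\[
\int_AP_*(\theta,A^c)\,\dd\pi=\frac12\int_AP_*(\theta,A^c)\,\dd\pi+\frac12\int_{A^c}P_*(\theta,A)\,\dd\pi\ge\frac{\pi(A_3)}8\ge\frac{h}{448}\pi(A).
\]
Cheeger's inequality \citep{LS88} bounds the spectral gap below by one eighth of the squared conductance. The gap is thus at least $ch^2$, and $\tv{\nu P_*^T-\pi}\le\omega e^{-ch^2T}$.

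\medskip\noindent\emph{Comparison of $P$ and $P_*$.} Since $R_W\ge0$, the acceptance probability in Step~3 is at least $e^{-R_W(\theta')}$. Hence $M_W(\theta,\cdot)\ge Z_W\pi_W$, and
\[
\tv{P(\theta,\cdot)-P_*(\theta,\cdot)}\le f(\theta):=\E_\theta[1-Z_W]\le1 .
\]
Proposition~\ref{prop:remainder} gives $\int f^2\dd\pi\le e^{-K/4}$. Because $\pi$ is invariant, the density of $\nu P^k$ has $L^2(\pi)$ norm at most $\omega$. A telescoping sum and the Cauchy--Schwarz inequality give
\[
\tv{\nu P^T-\nu P_*^T}\le\sum_{k<T}\int f\,\dd(\nu P^k)\le\omega\,Te^{-K/8}.
\]
The triangle inequality completes the proof. \qed

\subsection{Proofs of Theorems~\ref{thm:warm} and~\ref{thm:cold}}

\begin{proof}[Proof of Theorem~\ref{thm:warm}]
Take $T_0=\lceil c^{-1}KJ^3n_\star\log(2\omega/\epsilon)\rceil$ in Theorem~\ref{thm:rate}. The first term is at most $\epsilon/2$. Since $J=\mathcal O(\Lambda)$ and $T_0=\mathcal O(Kd\Lambda^4)$, the second term is also at most $\epsilon/2$ when $C$ is large enough. The distance to $\pi$ is non-increasing in $T$.
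\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cold}]
For $\beta\le1$, the potential $\beta U$ satisfies Assumption~\ref{ass} with matrix $\beta Q$, vectors $\sqrt\beta\,a_i$ and losses $u\mapsto\beta U_i(u/\sqrt\beta)$. These losses are $L_i$-Lipschitz, and $\kappa$ is unchanged.

Let $\nu_0\propto e^{-\beta_0U_0}$ and $V=\beta_0(U-U_0)$. In the norm $\|\cdot\|_{\beta_0Q}$, the measure $\nu_0$ is $1$-strongly log-concave and $V$ is $1$-Lipschitz. Gaussian concentration gives $\E_{\nu_0}e^{\pm(V-\E V)}\le e^{1/2}$. Therefore
\[
\|\dd\nu_0/\dd\pi_{\beta_0}\|_{L^2(\pi_{\beta_0})}^2=\E_{\nu_0}[e^V]\,\E_{\nu_0}[e^{-V}]\le e .
\]
Let $Z(\beta)=\int e^{-\beta U}$. The function $(x,\beta)\mapsto\beta U(x/\beta)$ is convex. By Pr\'ekopa's theorem, $\beta^dZ(\beta)=\int e^{-\beta U(x/\beta)}\dd x$ is log-concave in $\beta$. For $\beta'=(1+s)\beta$ with $0\le s\le1/(2\sqrt d)$, it follows that
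\[
\|\dd\pi_\beta/\dd\pi_{\beta'}\|^2_{L^2(\pi_{\beta'})}=\frac{Z((1-s)\beta)\,Z((1+s)\beta)}{Z(\beta)^2}\le(1-s^2)^{-d}\le\frac43 .
\]
There are $m=\mathcal O(\sqrt d\log L)$ temperatures. At each of them, apply Theorem~\ref{thm:warm} with $\omega=2$ and precision $\epsilon/m$, starting from the exact previous target. Markov kernels contract total variation, so the errors add up to at most $\epsilon$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:hard}}

We may assume that $\theta_0=0$ and $U_i(0)=0$. Convexity and (i) give $U_i(z)\ge-L_0|z|$. Hence the minimum defining $\tilde U_i$ is attained, and $\tilde U_i$ is convex and $\lambda$-Lipschitz. After normalization, $\tilde U$ satisfies Assumption~\ref{ass} with $Q=2\epsilon I_d/\bar r^2$ and $L\le2+b\lambda\bar r/\sqrt\epsilon$. It remains to show that $\tilde\pi\propto e^{-\tilde U}$ is within $2\epsilon$ of $\pi$.

If $0\le f_1\le f_2$, the corresponding normalized densities are within $1-\int f_1/\int f_2$ in total variation. Let $F=U+\epsilon\|\cdot\|^2/\bar r^2$. By (ii), the density proportional to $e^{-F}$ is within $\epsilon$ of $\pi$. Since $\tilde U\le F$, it suffices to prove that $(1-\epsilon)\int e^{-\tilde U}\le\int e^{-F}$.

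Fix $\theta$, let $u_i=a_i^\top\theta$, and let $z_i$ attain the minimum in $\tilde U_i(u_i)$. Put $s=1+\max_i|u_i-z_i|/\underline r$. If $s>1$, then $u_i/s$ is a convex combination of $z_i$ and $(u_i-z_i)/(s-1)\in[-\underline r,\underline r]$, with weights $1/s$ and $1-1/s$. Therefore
\[
sU_i(u_i/s)\le U_i(z_i)+L_0|u_i-z_i|=\tilde U_i(u_i)-(\lambda-L_0)|u_i-z_i| ,
\]
which also holds when $s=1$. With $\mu=(d+D)/\epsilon$, summation gives $\tilde U(\theta)\ge sF(\theta/s)+\mu(s-1)$.

The function $s\mapsto sF(\theta/s)$ is non-increasing, because $F$ is convex and $F(0)=0$. Hence
\[
e^{-\tilde U(\theta)}\le\int_1^\infty\mu\,e^{-\mu(s-1)}\,e^{-sF(\theta/s)}\,\dd s .
\]
Finally, $F\ge-D$, so for $s\ge1$ we have $\int e^{-sF(\theta/s)}\dd\theta=s^d\int e^{-sF}\le e^{(s-1)(d+D)}\int e^{-F}$. Integrating over $\theta$ gives
\[
\int e^{-\tilde U}\le\frac{\mu}{\mu-d-D}\int e^{-F}=\frac1{1-\epsilon}\int e^{-F},
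\]
as required. \qed

\end{document}
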